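# Local Entropy and Learning over Convex Classes with Unbounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

Key words: *local entropy*, *accuracy confidence function*, *Hellinger distance*, *Kullback–Leibler divergence*, *convex class*, *minimax risk*.

## 1. NOTATION

The letters $C$ and $c$ denote positive constants, which are absolute unless a dependence is indicated. We write $F\asymp G$ if the ratio $F/G$ lies between two positive constants. All measures are defined on a standard Borel space $Z$. A measure and its density with respect to a dominating measure are denoted by the same letter. Put

$$h^2(\rho,\sigma)=\int(\sqrt\rho-\sqrt\sigma)^2,\qquad K(\rho,\sigma)=\int\rho\ln\frac\rho\sigma .$$

Distances, diameters, and nets always refer to $h$. A set is *$t$-separated* if its pairwise distances are at least $t$. Shannon entropy and mutual information are denoted by $H$ and $I$.

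## 2. SETTING OF THE PROBLEM

In the learning problem of [1], [2], we observe independent pairs $(x_i,y_i)\in X\times[-1,1]$. The distribution $\mu$ of the $x_i$ is known, and the regression function $f$ belongs to a given class $\Theta$. Replacing each $y_i$ by a random sign with mean $y_i$, we obtain a sample from the measure

$$d\rho_f(x,y)=\frac{1+yf(x)}2\,d\mu(x),\qquad y=\pm1 .$$

Thus, if randomization is allowed, the problem is to estimate a measure from the class $\{\rho_f:f\in\Theta\}$. This class is convex whenever $\Theta$ is. We have

$$h(\rho_f,\rho_g)\asymp\|\arccos f-\arccos g\|_{L_2(\mu)} .$$

This distance is equivalent to $\|f-g\|_{L_2(\mu)}$ for functions bounded away from $\pm1$, and also for functions with values $\pm1$. The quantity $K(\rho_f,\rho_g)$ is the excess logarithmic loss.

More generally, let $\mathscr M$ be any nonempty class of probability measures on $Z$. An *estimator* is a measurable map taking a sample $\boldsymbol z\in Z^m$ to a probability measure $\sigma_{\boldsymbol z}$, not necessarily in $\mathscr M$. We study the accuracy confidence function and two minimax risks:

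$$\mathrm{AC}_m(\eta)=\inf_{\sigma}\sup_{\rho\in\mathscr M}\rho^m\{h(\rho,\sigma_{\boldsymbol z})\ge\eta\},$$

$$R^h_m=\inf_\sigma\sup_{\rho\in\mathscr M}\mathsf E\,h^2(\rho,\sigma_{\boldsymbol z}),\qquad R^K_m=\inf_\sigma\sup_{\rho\in\mathscr M}\mathsf E\,K(\rho,\sigma_{\boldsymbol z}).$$

Local entropy gives upper bounds for $\mathrm{AC}_m$ and $R_m^h$ for any class. The classical matching lower bounds, and the upper bounds for $R^K_m$, require control of the likelihood ratios in $\mathscr M$. Our purpose is to show that convexity can replace this control.

Theorem 1 determines $R_m^K+1/m$, up to absolute factors, for every convex class. The answer is given by a local entropy that uses Kullback–Leibler balls. Theorems 2–4 use only the metric $h$ and compare its local entropy with a doubling function. They apply to convex classes and to lattices of regression functions. In particular, on such classes a bound $O(m^{-\alpha})$, $0<\alpha\le1$, for either risk is equivalent to the bound $O(\eta^{2-2/\alpha})$ for the local entropy.

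## 3. DEFINITIONS

Let $P_\eta$ be the largest size of an $\eta$-separated subset of $\mathscr M$. Following [1], [2], define the *local packing number*

$$\overline P(\eta)=\overline P(\eta,\mathscr M):=\sup\{n:\exists\,\rho_1,\dots,\rho_n\in\mathscr M\quad \eta\le h(\rho_i,\rho_j)\le20\eta,\ i\ne j\}.$$

We also need the *local Kullback–Leibler entropy*

$$\overline K(\eta):=\sup_{S}\ \inf_\nu\ \sup_{\rho\in S}\ \ln\frac1{\nu\{\sigma:K(\rho,\sigma)\le\eta^2\}} .$$

Here $S$ runs over the subsets of $\mathscr M$ of diameter at most $20\eta$, and $\nu$ runs over the distributions of random probability measures $\sigma$. This is the logarithm of a fractional covering number, and it is a local form of the prior mass condition of Bayesian statistics [3]. For $s>0$, set

$$\delta(s):=\inf\{\eta>0:\ 1+\overline K(t)\le st^2\ \text{ for all }t\ge\eta\},\qquad\inf\varnothing=\infty .$$

The function $\delta$ does not increase, and $\delta(s)^2\ge1/s$.

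The *redundancy* of a set $S\subset\mathscr M$ is

$$\mathrm{Red}_m(S):=\inf_G\sup_{\rho\in S}K(\rho^m,G),$$

where $G$ runs over the probability measures on $Z^m$.

A continuous nonincreasing function $\varphi\colon(0,\infty)\to(0,\infty)$ is called *$A$-doubling*, $A\ge2$, if $\varphi(t/2)\le A\varphi(t)$ for all $t$. For such a function, $\eta_m$ denotes the root of Le Cam's equation

$$m\eta_m^2=\varphi(\eta_m).$$

A class of functions is a *lattice* if it is closed under pointwise maxima and minima of pairs. We call $\mathscr M$ *admissible* if it is convex, or if $\mathscr M=\{\rho_f:f\in\Theta\}$ for a lattice $\Theta$ of Borel functions $X\to[-1,1]$.

## 4. PRELIMINARY FACTS

Malykhin [1] bounded the accuracy confidence function from above by means of the local packing numbers in $L_2(\mu)$. The corresponding lower bound [2, Theorem 3.1] assumes that the functions in the packing satisfy $|f_i|\le1/4$. This makes $K$ comparable with the squared distance. Conditions that play the same role appear in the general theory of Birgé [4] and of Yang and Barron [5]. Under moment conditions on the likelihood ratios, the comparison loses a logarithmic factor [6], [7].

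Three more recent results are closest to ours. Shrotriya and Neykov [8] proved that local entropy gives the minimax $L_2$ rate for a convex class of uniformly bounded densities containing a density bounded away from zero. Jia, Polyanskiy, and Wu [9] obtained an entropy characterization for Gaussian mixtures with sufficiently light-tailed mixing laws, by proving that $K\asymp h^2$ on these classes. Compton, Lugosi, Mourtada, Qian, and Zhivotovskiy [10] treated mixtures of finitely many arbitrary densities, with bounds in terms of the number of components. Our results require neither finite dimension nor a pointwise comparison of $K$ with $h^2$.

Let us list the standard tools that we use. The function $h^2$ is jointly convex and subadditive on pairs of finite measures. In particular, taking the convex hull does not increase the diameter. For finite measures,

$$\rho\{\rho>4\sigma\}\le4h^2(\rho,\sigma).\tag{1}$$

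For probability measures, $h^2\le K$, and, for $\Lambda\ge e$,

$$K(\rho,\sigma)\le Ch^2(\rho,\sigma)\ln\Lambda+\int_{\rho>\Lambda\sigma}\rho\ln\frac\rho\sigma .\tag{2}$$

This follows from the inequality $u\ln u-u+1\le C(\sqrt u-1)^2\ln\Lambda$ for $0\le u\le\Lambda$ (cf. [6]).

**Theorem A** (Kemperman [11]). *The quantity $\mathrm{Red}_m(S)$ equals $\sup I(\rho;\boldsymbol z)$, where $\rho$ is a random element of $S$ with finitely many values and $\boldsymbol z$ has conditional distribution $\rho^m$. If the redundancy is finite, the infimum defining it is attained.*

Hence Fano's inequality takes the following form. If $S\subset\mathscr M$ is $2\eta$-separated and has $N\ge2$ points, then

$$\mathrm{AC}_m(\eta)\ge1-\frac{\mathrm{Red}_m(S)+\ln2}{\ln N}.\tag{3}$$

Let $W$ be conditionally independent of $\boldsymbol z$ given $\rho$, and let $\sigma_W$ be a probability measure determined by $W$. Then

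$$I(\rho;\boldsymbol z)\le I(\rho;W)+I(\rho;\boldsymbol z\mid W)\le I(\rho;W)+m\,\mathsf EK(\rho,\sigma_W).\tag{4}$$

For independent $\rho_1,\dots,\rho_j$ and arbitrary $W$,

$$\sum_{i=1}^j I(\rho_i;W)\le I(\rho_1,\dots,\rho_j;W).\tag{5}$$

We will use (5) to divide information among independent copies of the parameter, as in the direct sum arguments of communication complexity [12].

A subset of $\mathscr M$ of diameter at most $20t$ has a $t$-net of at most $\overline P(t)$ points. Suppose that $\ln\overline P\le\varphi$ with $\varphi$ nonincreasing. Applying this observation at the scales $10^it$, we see that a subset of diameter at most $D$, $D\ge t$, has a $t$-net $\mathscr N$ with

$$\ln\#\mathscr N\le\varphi(t)\bigl(1+\log_{10}(D/t)\bigr).\tag{6}$$

**Theorem B** (Le Cam, Birgé; see [4], [13]). *There exist absolute constants $c_1\in(0,1)$ and $C_1$ with the following property. Let $c_1n\eta^2\ge1$. Suppose that, for every $t\ge\eta$, each $3t$-separated subset of $\mathscr M$ of diameter at most $20t$ has at most $\exp(c_1nt^2)$ points. Then there is an estimator $\tilde\rho$, based on $n$ observations and taking finitely many values in $\mathscr M$, such that*

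$$\rho^n\{h(\rho,\tilde\rho)\ge t\}\le\exp(-c_1nt^2),\qquad \rho\in\mathscr M,\quad t\ge C_1\eta .$$

*In particular, $\mathsf Eh^2(\rho,\tilde\rho)\le C\eta^2$.*

The hypothesis is usually stated as a bound on the number of points of a net in a ball. To obtain that form, split a set of diameter $20t$ into $\exp(c_1nt^2)$ sets of diameter at most $6t$, and iterate. This shows that a maximal $7\eta$-separated set has at most $\exp(Cc_1nr^2)$ points in any ball of radius $r\ge\eta$.

The next lemma is a localized version of the estimator of Yang and Barron [5].

**Lemma 1.** *Let $m\eta^2\ge1$ and $L\ge1$, and let the hypotheses of Theorem B hold with $n=\lceil m/2\rceil$. Suppose that $\mathrm{Red}_m(S)\le Lmt^2$ whenever $t\ge\eta$ and $S\subset\mathscr M$ has diameter at most $20t$. Then $R^K_m\le CL\eta^2$.*

**Proof.** Compute $\tilde\rho$ from the first $n$ observations, and put $k=m-n+1$, so that $m/2\le k\le m$. For $i\ge1$, let

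$$S_i=\{\rho\in\mathscr M:h(\rho,\tilde\rho)\le2^i\eta\}.$$

Choose $G_i$ on $Z^k$ with $K(\rho^k,G_i)\le Lm4^i\eta^2$ on $S_i$, and set $G=\sum_i2^{-i}G_i$. Taking the least $i$ with $\rho\in S_i$, we obtain

$$K(\rho^k,G)\le i\ln2+Lm4^i\eta^2\le8Lm\bigl(\eta^2+h^2(\rho,\tilde\rho)\bigr).$$

Let $\sigma_s$ be the conditional distribution, under $G$, of coordinate $s+1$ given that the preceding coordinates equal $z_{n+1},\dots,z_{n+s}$. Take $\sigma_{\boldsymbol z}=k^{-1}\sum_{s=0}^{k-1}\sigma_s$. By convexity and the chain rule, its risk given $\tilde\rho$ is at most $K(\rho^k,G)/k$. It remains to average over $\tilde\rho$. $\square$

## 5. MAIN RESULTS

### Arbitrary convex classes

**Theorem 1.** *For every convex class $\mathscr M$ and every $m\ge1$,*

$$c\,\delta(m)^2\le R^K_m+\frac1m\le C\,\delta(m)^2 .$$

The lower bound rests on the following lemma. It says that, in a convex class, the redundancy of a small set is controlled by the risk at the single sample size $m$.

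**Lemma 2.** *Let $\mathscr M$ be convex, and let an estimator satisfy $\mathsf EK(\rho,\sigma_{\boldsymbol z})\le r$ for all $\rho\in\mathscr M$. If $S\subset\mathscr M$ has diameter at most $d$, then*

$$\mathrm{Red}_m(S)\le2m(r+d^2).$$

**Proof.** By Theorem A, we may assume that $S$ is finite. Let $T$ be its convex hull and $\Gamma=\mathrm{Red}_m(T)$. Every member of $T$ is at most $\#S$ times the average of $S$. Hence $\Gamma\le m\ln\#S<\infty$.

Let $\rho$ be a random element of $T$ with finitely many values, and let $\rho'$ be an independent copy. Let $W$ be an auxiliary sample of size $m$ from $\bar\rho=(\rho+\rho')/2$. Since $\bar\rho\in T$, symmetry and (5) give

$$2I(\rho;W)\le I(\rho,\rho';W)=I(\bar\rho;W)\le\Gamma .$$

Apply the given estimator to $W$. Again by symmetry,

$$\mathsf EK(\rho,\sigma_W)=\mathsf E\,\frac{K(\rho,\sigma_W)+K(\rho',\sigma_W)}2=\mathsf E\,\frac{K(\rho,\bar\rho)+K(\rho',\bar\rho)}2+\mathsf EK(\bar\rho,\sigma_W).$$

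The last term is at most $r$. The preceding term is at most $d^2$, because

$$K(\rho,\bar\rho)\le\int\frac{(\rho-\rho')^2}{2(\rho+\rho')}\le h^2(\rho,\rho').$$

Now (4) yields $I(\rho;\boldsymbol z)\le\Gamma/2+m(r+d^2)$. Taking the supremum over the distribution of $\rho$, we obtain $\Gamma\le\Gamma/2+m(r+d^2)$. $\square$

**Proof of Theorem 1.** Put $c_0=c_1/2$. We will prove the inequalities

$$R_m^K\le C\delta(c_0m)^2,\tag{7}$$

$$\delta(\varepsilon m)^2\le C(\varepsilon)\Bigl(R_m^K+\frac1m\Bigr),\qquad0<\varepsilon\le1 .\tag{8}$$

They imply the theorem. Its lower bound is (8) with $\varepsilon=1$. For the upper bound, take $m'=\lceil m/c_0\rceil$ and $\varepsilon=c_0^2/2$. Then

$$R_m^K\le C\delta(c_0m)^2\le C\delta(\varepsilon m')^2\le C\Bigl(R^K_{m'}+\frac1{m'}\Bigr)\le C\delta(m)^2,$$

and also $1/m\le\delta(m)^2$.

*Proof of (7).* Let $t\ge\eta>\delta(c_0m)$, and let $S$ have diameter at most $20t$. If $S$ is $3t$-separated, the sets $\{\sigma:K(\rho,\sigma)\le t^2\}$, $\rho\in S$, are disjoint. Thus $\ln\#S\le\overline K(t)\le c_0mt^2$, and the hypotheses of Theorem B hold with $n=\lceil m/2\rceil$.

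For general $S$, put $G=\int\sigma^m\,d\nu(\sigma)$. Restricting the integral to $\{K(\rho,\sigma)\le t^2\}$ and using convexity, we obtain

$$K(\rho^m,G)\le\ln\frac1{\nu\{K(\rho,\sigma)\le t^2\}}+mt^2 .$$

Therefore $\mathrm{Red}_m(S)\le\overline K(t)+mt^2\le2mt^2$, and Lemma 1 applies.

*Proof of (8).* We may assume that $r=R_m^K+1/m$ is finite. Fix an estimator with risk at most $r$. Let $t^2\ge16r/\varepsilon$, and let $S$ have diameter at most $d=20t$. Choose $\rho_0\in S$, put $\lambda=\varepsilon/3200$, and contract $S$ by setting

$$\rho_\lambda=(1-\lambda)\rho_0+\lambda\rho,\qquad\rho\in S .$$

The contracted set has squared diameter at most $\lambda d^2$. By Lemma 2, there is a measure $G$ with

$$K(\rho_\lambda^m,G)\le\Gamma:=2m(r+\lambda d^2),\qquad \rho\in S.$$

The event $E_\rho=\{\boldsymbol z:K(\rho_\lambda,\sigma_{\boldsymbol z})\le2r\}$ has $\rho_\lambda^m$-probability at least $1/2$. The data processing inequality gives $\Gamma\ge\frac12\ln(1/G(E_\rho))-\ln2$. Since $mr\ge1$, it follows that

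$$1+\ln\frac1{G(E_\rho)}\le8mr+\frac{\varepsilon mt^2}2\le\varepsilon mt^2 .\tag{9}$$

It remains to undo the contraction. For a probability measure $\sigma$, define

$$v=(1-\lambda)\rho_0,\qquad b=(\sigma-v)_+,\qquad\sigma^*=(1-\alpha)\frac b{\int b}+\alpha\sigma ,$$

where $\alpha\in(0,1/2]$ will be chosen below. Note that $\int b\ge\lambda$. We claim that

$$K(\rho_\lambda,\sigma)\le2r\quad\Longrightarrow\quad K(\rho,\sigma^*)\le C(\varepsilon)\bigl(t\sqrt r+\alpha t^2\bigr)\ln\frac1\alpha .\tag{10}$$

Put $a=\lambda\rho$ and $g=|\sqrt{v+a}-\sqrt{v+b}|$. Since $v+b=\max(v,\sigma)$, we have $\int g^2\le h^2(\rho_\lambda,\sigma)\le2r$. On the set $\{\rho_0\le4\rho\}$, we have $v\le4a/\lambda$, and the inequality $|a-b|\le g(\sqrt a+\sqrt b+2\sqrt v)$ gives

$$|\sqrt a-\sqrt b|\le5g/\sqrt\lambda .$$

By (1), the complementary set has $\rho_0$-measure at most $4d^2$. On it, $v+a\le\rho_0$, and so

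$$(\sqrt a-\sqrt b)^2\le|a-b|\le g(2\sqrt{\rho_0}+g).$$

Integrating and using the Cauchy–Schwarz inequality, we find that $h^2(\rho,b/\lambda)\le C(\varepsilon)t\sqrt r$. Normalizing $b/\lambda$ at most doubles its distance from $\rho$. Moreover, $h(\rho,\sigma)\le d+\sqrt{2r}\le21t$. By convexity,

$$h^2(\rho,\sigma^*)\le C(\varepsilon)t\sqrt r+C\alpha t^2 .$$

Now apply (2) with $\Lambda=e^2/(\alpha\lambda)$. On the set $\{\rho>\Lambda\sigma^*\}$, the ratio $w=\rho_\lambda/\sigma$ satisfies $w\ge\alpha\lambda\rho/\sigma^*>e^2$. Hence, on this set,

$$\rho\ln\frac\rho{\sigma^*}\le\frac{\rho_\lambda}\lambda\ln(w\Lambda)\le\frac{2\ln\Lambda}\lambda\,(\rho_\lambda\ln w-\rho_\lambda+\sigma).$$

The expression in parentheses is nonnegative everywhere, and its integral is at most $2r$. This proves (10).

First choose $\alpha=\alpha(\varepsilon)$ small, and then require $t^2\ge C(\varepsilon)r$ with a large constant. The bound in (10) is then at most $t^2$. The map $\sigma\mapsto\sigma^*$ does not depend on $\rho$. Taking $\nu$ to be the distribution of $\sigma^*_{\boldsymbol z}$ under $G$, we deduce from (9) that $1+\overline K(t)\le\varepsilon mt^2$ for all such $t$. This is (8). $\square$

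### Bounds in terms of the metric alone

The next lemma replaces the condition on likelihood ratios in Fano's method. We reveal an arbitrarily small fraction of the local entropy as side information. After that, each observation carries only $O(\eta^2)$ information.

**Lemma 3.** *Let $\mathscr M$ be admissible, and let $\ln\overline P(t)\le\varphi(t)$ for all $t>0$, where $\varphi$ is $A$-doubling. If $S\subset\mathscr M$ has diameter at most $20\eta$ and $0<\tau\le1$, then*

$$\mathrm{Red}_m(S)\le\tau\varphi(\eta)+Cm\eta^2\ln\frac A\tau .$$

**Proof.** By Theorem A, it suffices to bound $I(\rho;\boldsymbol z)$ for a random element $\rho$ of a finite set $S$. Put $d=20\eta$ and fix $\rho_0\in S$.

To any $\rho_1,\dots,\rho_j\in S$ we can assign two *majorants* $\rho',\rho''\in\mathscr M$, independent of the order of the $\rho_i$, such that

$$\bar\rho:=\frac1j\sum_{i=1}^j\rho_i\le\rho'+\rho'',\qquad h(\rho_i,\rho'),\ h(\rho_i,\rho'')\le d\sqrt j .\tag{11}$$

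In the convex case, take $\rho'=\rho''=\bar\rho$. In the lattice case, take the measures corresponding to $\max_if_i$ and $\min_if_i$. The distance bound then holds because, at each point, the maximum and the minimum are among the values $f_i(x)$.

For $l=1,2,\dots$, put

$$t_l=2^{-l}d,\qquad j_l=\bigl\lceil4l(2A)^l/\tau\bigr\rceil^2 .$$

Fix $l$ and write $j=j_l$. The majorants of all $j$-tuples from $S$ form a set of diameter at most $4d\sqrt j$. By (6), it has a $t_l$-net $\mathscr N_l$ with

$$\ln\#\mathscr N_l\le A^l\varphi(\eta)\bigl(1+\log_{10}(2^{l+2}\sqrt j)\bigr)\le2l\sqrt j\,A^l\varphi(\eta).$$

Set $\rho_1=\rho$, and draw independent copies $\rho_2,\dots,\rho_j$, using new copies for each $l$. Let $\sigma',\sigma''\in\mathscr N_l$ be the points nearest to their majorants, with a fixed rule for ties. The pair $W_l=(\sigma',\sigma'')$ is a symmetric function of $\rho_1,\dots,\rho_j$. By (5),

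$$I(\rho;W_l)\le\frac{2\ln\#\mathscr N_l}j\le2^{-l}\tau\varphi(\eta).$$

The $W_l$ are conditionally independent given $\rho$. Therefore $W=(W_1,W_2,\dots)$ satisfies

$$I(\rho;W)\le\sum_lI(\rho;W_l)\le\tau\varphi(\eta).\tag{12}$$

Define the probability measures

$$\sigma_l=\Bigl(1-\frac1j\Bigr)\rho_0+\frac{\sigma'+\sigma''}{2j},\qquad\sigma_W=\sum_{l\ge1}2^{-l}\sigma_l .$$

Both $\sigma'$ and $\sigma''$ lie within $2d\sqrt j$ of $\rho$. By convexity, $h^2(\rho,\sigma_l)\le5d^2$, and hence $h^2(\rho,\sigma_W)\le5d^2$.

Consider the set $B_l=\{\rho'+\rho''>4(\sigma'+\sigma'')\}$. By (11), (1), and the subadditivity of $h^2$, we have $\bar\rho(B_l)\le8t_l^2$. Since $B_l$ depends symmetrically on $\rho_1,\dots,\rho_j$,

$$\mathsf E\rho(B_l)=\mathsf E\bar\rho(B_l)\le8t_l^2 .$$

Outside $B_l$,

$$\rho\le j\bar\rho\le4j(\sigma'+\sigma'')\le8j^2\sigma_l\le\Lambda_l\sigma_W,\qquad\Lambda_l:=2^{l+3}j_l^2 .$$

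Thus $\mathsf E\rho\{\rho>\Lambda_l\sigma_W\}\le8t_l^2$. In particular, $\rho$ is almost surely absolutely continuous with respect to $\sigma_W$. Apply (2) with $\Lambda=\Lambda_1$, and split the remaining integral at the levels $\Lambda_l$. Since $\ln\Lambda_l\le Cl\ln(A/\tau)$, we obtain

$$\mathsf EK(\rho,\sigma_W)\le Cd^2\ln\Lambda_1+8d^2\sum_{l\ge1}4^{-l}\ln\Lambda_{l+1}\le C\eta^2\ln\frac A\tau .$$

Together with (12) and (4), this proves the lemma. $\square$

We can now obtain a lower bound of the same form as in [2], with no restriction on the values of the functions.

**Theorem 2.** *Let $\mathscr M$ be admissible, and let $\ln\overline P(t)\le\varphi(t)$ for all $t>0$, where $\varphi$ is $A$-doubling. Suppose that $\eta\le1/40$ and $\ln\overline P(2\eta)\ge\kappa\varphi(2\eta)$, where $0<\kappa\le1$. Then*

$$\mathrm{AC}_m(\eta)\ge\min\Bigl(\frac12,\ 2^{-10}\,\overline P(2\eta)\exp\Bigl(-Cm\eta^2\ln\frac A\kappa\Bigr)\Bigr),\qquad m=1,2,\dots .$$

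**Proof.** Let $S$ be a local packing with $N=\overline P(2\eta)\ge2$ points. Two of its points are at a distance $u$ with $2\eta\le u\le40\eta\le1$. Le Cam's two-point inequality gives

$$\mathrm{AC}_m(\eta)\ge\frac14\Bigl(1-\frac{u^2}2\Bigr)^{2m}\ge\frac14e^{-3200m\eta^2}.\tag{13}$$

This proves the theorem if $N<256$.

Let $N\ge256$. Lemma 3 with $\tau=\kappa/8$ gives

$$\mathrm{Red}_m(S)\le\frac18\ln N+Lm\eta^2,\qquad L=C\ln(A/\kappa).$$

If $Lm\eta^2\le\frac14\ln N$, then $\mathrm{AC}_m(\eta)\ge1/2$ by (3). Otherwise $Ne^{-4Lm\eta^2}\le1$, and the assertion follows from (13). $\square$

The next theorem shows that an entropy bound is necessary as well as sufficient. Only the comparison function is required to be doubling; no regularity of $\overline P$ is assumed in the equivalence.

**Theorem 3.** *Let $\mathscr M$ be admissible, and let $\varphi\ge1$ be $A$-doubling. The following conditions are equivalent:*

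(i) $\sup_{\eta>0}\ \ln\overline P(\eta)/\varphi(\eta)<\infty$;

(ii) $\sup_m R_m^h/\eta_m^2<\infty$;

(iii) $\sup_m R_m^K/\eta_m^2<\infty$.

*If these conditions hold and $\ln\overline P(\eta)\asymp\varphi(\eta)$ as $\eta\to0$, then*

$$R_m^h\asymp R_m^K\asymp\eta_m^2,\qquad m\to\infty .$$

**Proof.** The implication (iii) $\Rightarrow$ (ii) follows from $h^2\le K$.

(i) $\Rightarrow$ (iii). Let $\ln\overline P\le B\varphi$, $B\ge1$, and put $\eta^2=2B\eta_m^2/c_1$. For $t\ge\eta$, we have

$$1\le B\varphi(t)\le Bm\eta_m^2\le c_1mt^2/2 .$$

Thus the hypotheses of Theorem B hold with $n=\lceil m/2\rceil$. By Lemma 3, sets of diameter at most $20t$ have redundancy at most $Cmt^2\ln A$. Lemma 1 gives $R_m^K\le CB\eta_m^2\ln A$.

(ii) $\Rightarrow$ (i). Let $R_m^h\le B\eta_m^2$ for all $m$, where $B\ge1$. For $0<t\le\sqrt2$, put $s=t/(4\sqrt B)$ and $m(t)=\lceil\varphi(s)/s^2\rceil$. Then $\eta_{m(t)}\le s$. By Markov's inequality and the doubling property,

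$$\mathrm{AC}_{m(t)}(t/2)\le\frac14,\qquad m(t)\,t^2\le C(A,B)\varphi(t).\tag{14}$$

Fix $\eta$ and a finite $\eta$-separated set $S_0\subset\mathscr M$ of diameter at most $20\eta$, with at least two points. Let $\mathscr M_0$ be its convex hull or, in the lattice case, the finite lattice that it generates. The class $\mathscr M_0$ is admissible. Moreover, $\ln\overline P(t,\mathscr M_0)=O(\ln(2+1/t))$, since $h^2$ between two mixtures is at most the $\ell_1$-distance between their weights.

The function $\psi(t)=\varphi(t)\max(1,\eta/t)$ is $2A$-doubling, and

$$L:=\sup_{t>0}\frac{\ln\overline P(t,\mathscr M_0)}{\psi(t)}$$

is positive and finite. Choose $t$ such that $N=\overline P(t,\mathscr M_0)$ satisfies $\ln N\ge L\psi(t)/2$. Then $N\ge2$ and $t\le\sqrt2$. Apply Lemma 3 to the class $\mathscr M_0$ and the function $L\psi$, with $\tau=1/8$. By (3) and (14),

$$\frac34\ln N\le\frac14\ln N+C(A,B)\varphi(t)+\ln2 .$$

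Since $\psi\ge\varphi\ge1$, it follows that $L\le C(A,B)$. Hence $\ln\#S_0\le L\psi(\eta)\le C(A,B)\varphi(\eta)$, which is (i).

For the last assertion, apply Theorem 2 with the majorant $B\varphi$ and $\eta=\beta\eta_m$, where $\beta\le1/2$. For large $m$, the quantity $\ln\overline P(2\eta)$ is at least a positive multiple of $\varphi(\eta_m)=m\eta_m^2$, with a factor independent of $\beta$. If $\beta$ is a sufficiently small constant, we obtain $\mathrm{AC}_m(\beta\eta_m)\ge2^{-10}$, and so $R_m^h\ge2^{-10}\beta^2\eta_m^2$. $\square$

The usual entropy also has a statistical meaning. It equals the redundancy, up to an error governed by the local entropy.

**Theorem 4.** *Let $\mathscr M$ be admissible, and let $\ln\overline P(t)\le\varphi(t)$ for all $t>0$, where $\varphi\ge1$ is $A$-doubling. Then*

$$\bigl|\mathrm{Red}_m(\mathscr M)-\ln P_{\eta_m}\bigr|\le C(A)\,\varphi(\eta_m),\qquad m=1,2,\dots .$$

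**Proof.** Let $S$ be an $\eta_m$-separated set of size $P_{\eta_m}$; this number is finite by (6). The balls of radius $\eta_m$ centered in $S$ cover $\mathscr M$. By Lemma 3, each has redundancy at most $C(A)\varphi(\eta_m)$. Averaging the corresponding measures $G$ proves the upper bound.

For the lower bound, let $\rho$ be uniform on $S$. Theorem B provides an estimator with $\mathsf Eh^2(\rho,\tilde\rho)\le C\eta_m^2$. Let $J\ge1$ be the least integer such that $h(\rho,\tilde\rho)\le2^J\eta_m$. Then $\mathsf EJ\le C$ and $H(J)\le\mathsf EJ\ln2$. By (6), applied with $t=\eta_m/4$, there are at most $\exp(3JA^2\varphi(\eta_m))$ possible values of $\rho$ given $\tilde\rho$ and $J$. Consequently,

$$\mathrm{Red}_m(\mathscr M)\ge\ln\#S-H(\rho\mid\boldsymbol z)\ge\ln P_{\eta_m}-C(A)\varphi(\eta_m).\qquad\square$$

## 6. EXAMPLES

**Mixtures.** Fix any Markov kernel and any convex set of mixing laws. The resulting mixtures form a convex class, so Theorem 1 applies. By Theorem 3, a bound

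$$R^h_m=O\bigl(m^{-\alpha}\ln^\beta(m+1)\bigr),\qquad0<\alpha\le1,\quad\beta\ge0,$$

implies the same bound for $R_m^K$, with the same power of the logarithm. To see this, take

$$\varphi(t)=(1+1/t)^{2/\alpha-2}\ln^{\beta/\alpha}(e+1/t).$$

This covers Gaussian and Poisson mixtures under arbitrary moment or tail bounds on the mixing law.

**Learning sets without noise.** Let $\Theta$ consist of the $\pm1$-indicators of a family of sets closed under finite unions and intersections. An example is the family of increasing Borel sets for a partial order. Let $\mu$ be arbitrary. This is the fixed-distribution model of Benedek and Itai [14], and $h^2(\rho_f,\rho_g)=2\mu\{f\ne g\}$. The divergence between distinct measures of the class is infinite.

Suppose that $\ln\overline P\le\varphi$ for a doubling function $\varphi\ge1$, and that $\ln\overline P\asymp\varphi$ near zero. By Theorems B and 2, the number of observations needed to achieve error $\varepsilon$ with probability $1-p$ is of order

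$$\frac{\varphi(\sqrt\varepsilon)+\ln(1/p)}\varepsilon$$

for all sufficiently small $\varepsilon$ and $p$.

The last two examples show that the hypotheses cannot simply be omitted.

**Classes that are not admissible.** For the class of $N$ distinct point masses, $R_m^K=0$, whereas $\overline K(1/3)\ge\ln N$. Thus Theorem 1 fails without convexity.

Next, let $\theta=(\theta_1,\theta_2,\dots)$, where $\theta_l$ ranges over an alphabet of size $2^{4^l}$. Let $\rho_\theta$ assign mass $3\cdot4^{-l}$ to the word $(\theta_1,\dots,\theta_l)$. If two sequences first differ in position $l$, the squared distance between their measures is $2\cdot4^{1-l}$. Hence $\ln\overline P(\eta)\asymp\eta^{-2}$, and Le Cam's equation gives $\eta_m^2\asymp m^{-1/2}$.

However, any extension of the longest observed word has risk at most

$$2\sum_l4^{-l}\exp(-m4^{-l}),$$

so $R^h_m=O(1/m)$. On the other hand, under the uniform prior the unobserved letters remain uniform. Each of them contributes at least $3\ln2$ to the expected logarithmic loss, while $\rho_\theta$ has bounded entropy. Thus $R_m^K=\infty$.

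**A convex class with irregular entropy.** Let $Z$ be the disjoint union of $\{1,\dots,N\}$ and $\{-1,1\}^N$, and let $0<\gamma<1$. For a probability vector $u\in\mathbb R^N$, define $\rho_u$ as follows. It assigns mass $\gamma u_i$ to the point $i$. On the cube, it has density $(1-\gamma)(1+\langle u,x\rangle)$ with respect to the uniform measure.

These measures form a convex class. For $u=(e_1+e_i)/2$, $i=1,\dots,N$, their pairwise distances lie in $[1/4,1]$. Thus $\overline P(1/20)\ge N$. At the same time,

$$h^2(\rho_u,\rho_v)\le2\gamma+\|u-v\|_2 .$$

Divide the observed frequencies of $1,\dots,N$ by $\gamma$ and project the resulting vector onto the simplex. This estimates $u$ with mean square error at most $1/(m\gamma)$. For $\gamma=m^{-1/3}$, we obtain $R_m^h\le3m^{-1/3}$, however large $N$ is. Hence Theorem 2 needs some control of the entropy at other scales, although Theorem 1 does not.

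## BIBLIOGRAPHY

1. Yu. V. Malykhin, "Local entropy in learning theory," *Math. Notes*, **80** (2006), no. 6, 888–892.
2. R. DeVore, G. Kerkyacharian, D. Picard, and V. Temlyakov, "Mathematical methods for supervised learning," *IMI Preprints*, **22** (2004), 1–51.
3. S. Ghosal, J. K. Ghosh, and A. W. van der Vaart, "Convergence rates of posterior distributions," *Ann. Statist.*, **28** (2000), 500–531.
4. L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, **65** (1983), 181–237.
5. Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, **27** (1999), 1564–1599.
6. W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Ann. Statist.*, **23** (1995), 339–362.
7. D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, **25** (1997), 2451–2492.
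8. S. Shrotriya and M. Neykov, "Revisiting Le Cam's equation: exact minimax rates over convex density classes," arXiv:2210.11436 (2022).
9. Z. Jia, Y. Polyanskiy, and Y. Wu, "Entropic characterization of optimal rates for learning Gaussian mixtures," in: *Proc. 36th Conference on Learning Theory*, 2023.
10. S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy, "Ratio covers of convex sets and optimal mixture density estimation," preprint (2026).
11. J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indag. Math.*, **36** (1974), 101–115.
12. Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. System Sci.*, **68** (2004), 702–732.
13. L. Birgé, "Model selection via testing: an alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, **42** (2006), 273–325.
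14. G. M. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theoret. Comput. Sci.*, **86** (1991), 377–389.
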